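\documentclass{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[A stability criterion for PID-controlled time-delay plants]
{A Stability Criterion for PID-Controlled Time-Delay Plants:
Correction and Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2008 Martelli stated that a PID loop with one time delay is stable if and
only if a certain frequency curve always crosses the real axis
counterclockwise, and does so a prescribed number of times. This equivalence
is false: we give a stable loop that satisfies neither condition. Keeping the
original hypotheses (a retarded loop, or a neutral one with high-frequency
gain below one, and no zeros or poles of the characteristic function on the
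imaginary axis), we prove that the two conditions are always sufficient, that
they are necessary if the plant has no left half-plane zeros and somewhat more
generally, and that counting the crossings with signs gives an exact test in
all cases. The proof consists of one factorization and one use of the maximum
principle.
\end{abstract}

\maketitle

\section{Introduction}

Consider the unity feedback loop formed by the plant and the PID controller
\begin{equation}\label{eq:loop}
P(s)=K\,\frac{\prod_{i=1}^{m}(1+Z_is)}{\prod_{i=1}^{n}(1+T_is)}\,e^{-Ls},
\qquad
C(s)=K_p+\frac{K_i}{s}+K_ds .
\end{equation}
Here $L>0$, the gains are real, and the time constants $T_i$, $Z_i$ are
nonzero and either real or paired with their complex conjugates.

Pontryagin's extension of the Hermite--Biehler Theorem to quasi-polynomials
\cite{Pon,BC} was applied to first-order plants in \cite{SDB}. For arbitrary
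order it is useful to divide the characteristic quasi-polynomial by the plant
numerator, since the imaginary part of the quotient on the imaginary axis is
then independent of $K_i$ and $K_d$. Bajcinca showed that stability requires
\emph{at least} a certain number of roots of this imaginary part
\cite[Theorem~5]{Baj}. Martelli stated that stability is equivalent to
\emph{exactly} a certain number of roots, together with a sign condition at
each of them \cite[Theorem~4.1]{Mar}. His proof applies the argument principle
on a rectangle and obtains the number from stability and the sign condition.
It does not derive the sign condition from stability.

That missing implication is false in general, so the theorem of \cite{Mar}
cannot be proved as stated. Under its hypotheses, recalled in Section~2, and
with a misprinted sign corrected, this note proves the whole ``if'' part. It
proves the ``only if'' part under the restriction (\ref{eq:small}) on the
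plant zeros, and an equivalence with a signed count that needs no such
restriction.

Signed counts of this kind are known for quasi-polynomials
\cite{Has,OZY,WH}, and no novelty is claimed for the count itself. Two
classical ideas are also borrowed: Hermite's addition of phases factor by
factor (see \cite[Theorem~2.1]{KT}), and the comparison of an entire function
with its reflection \cite[Chapter~VII]{Lev}. The simplification comes from
writing the characteristic function as a product of $e^{Ls}+\rho$, for a
constant $\rho$, a rational function, and a factor with no net change of phase.
The count is read from this product, for retarded and neutral loops at once.
There is no contour or corner estimate, no count of the complex zeros of the
imaginary part as in Pontryagin's theory, and no infinite product. None of the
cited results is used in the proofs.

Section~2 fixes the notation and the hypotheses. Section~3 bounds the phase
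velocity, which gives the sign condition for plants without zeros. Section~4
contains the theorem, its proof and the counterexample, and Section~5
concludes.

\section{Preliminaries}

As in \cite{Mar}, put $\sigma=Ls=x+jy$, $t_i=T_i/L$, $z_i=Z_i/L$, $h=KK_p$,
$h_i=KK_iL$ and $h_d=KK_d/L$. The characteristic function is
\begin{equation}\label{eq:H}
H(\sigma)=\sigma e^{\sigma}\frac{p(\sigma)}{q(\sigma)}
+h_i+h\sigma+h_d\sigma^2 ,
\end{equation}
where $p(\sigma)=\prod(1+t_i\sigma)$ and $q(\sigma)=\prod(1+z_i\sigma)$. Set
\[
d=n+1-m,\qquad \kappa=\frac{\prod t_i}{\prod z_i},\qquad
\rho=\begin{cases}h_d/\kappa&\text{if } d=2,\\ 0&\text{otherwise.}\end{cases}
\]
Cancelling common factors of $p$ and $q$ changes none of $H$, $d$, $\kappa$,
so we take $p$ and $q$ coprime. Let $\Pi$ be the closed half-plane $x\ge0$. We
call $H$ \emph{stable} if it has no zero in $\Pi$. The following hypotheses of
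\cite{Mar} are in force throughout:
\begin{enumerate}
\item[(H1)] $d\ge2$ and $|\rho|<1$;
\item[(H2)] $H(jy)=F(y)+jG(y)$ is finite and nonzero for every real $y$;
\item[(H3)] $\epsilon$ is a real constant with $\sin(\epsilon+d\pi/2)\ne0$.
\end{enumerate}

In $\Pi$ we have $|e^\sigma+\rho|\ge(1-|\rho|)|e^\sigma|$ and
$|e^\sigma|\ge1$. Keeping the highest powers of $\sigma$ in (\ref{eq:H})
therefore gives
\begin{equation}\label{eq:asym}
H(\sigma)=\kappa\sigma^d(e^\sigma+\rho)\bigl(1+O(1/|\sigma|)\bigr)
\qquad(\sigma\to\infty\text{ in }\Pi).
\end{equation}
In particular, $H$ has a finite number $N_z$ of zeros in $\Pi$. Let $m_p$ be
the number of its poles there; both numbers include multiplicity. Since
$j^d\rho$ is real, (\ref{eq:asym}) also gives
\begin{equation}\label{eq:G}
G(y)=\kappa y^d\bigl(\sin(y+d\pi/2)+O(1/|y|)\bigr).
\end{equation}
Thus (H3) says that the leading coefficient of $G$ is nonzero at $\epsilon$,
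which is how we read the hypothesis on $\epsilon$ in \cite{Mar}.

The function $G$ is real-analytic and not identically zero, so its real roots
are isolated. For a positive integer $r$, let $N_r$ be the number of roots in
$[a_r,b_r]$, where $a_r=\epsilon-2\pi r$ and $b_r=\epsilon+2\pi r$. The
statement in \cite{Mar} is that $H$ is stable if and only if
\begin{enumerate}
\item[(a)] $G'(y_0)F(y_0)>0$ at every real root $y_0$ of $G$, and
\item[(b)] $N_r=4r+d+2m_p$ for all large $r$.
\end{enumerate}
The inequality in (a) is printed there with the opposite sign. The accompanying
words, which ask for rotation in the positive direction, and Condition no.~2
of that paper show this to be a misprint.

Finally, let $\theta(y)$ be a continuous argument of $H(jy)$, so that
\begin{equation}\label{eq:vel}
\theta'(y)=\re\frac{H'(jy)}{H(jy)}
=\frac{G'(y)F(y)-G(y)F'(y)}{|H(jy)|^2}.
\end{equation}
The roots of $G$ are the points at which $\theta/\pi$ is an integer. Give a root
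the \emph{index} $+1$, $-1$ or $0$ according as $\theta/\pi$ crosses that
integer upward, crosses it downward, or only touches it. Let $S_r$ be the sum of
the indices in $[a_r,b_r]$. If neither endpoint is a root, then
\begin{equation}\label{eq:floor}
S_r=\lfloor\theta(b_r)/\pi\rfloor-\lfloor\theta(a_r)/\pi\rfloor .
\end{equation}

\section{Plants without zeros}

When $m=0$, the function $H$ coincides with the quasi-polynomial
\[
\Delta(\sigma)=q(\sigma)H(\sigma)
=\sigma e^\sigma p(\sigma)+(h_i+h\sigma+h_d\sigma^2)q(\sigma).
\]
The next lemma is stated for every $m$, since the proof is the same.

\begin{lemma}\label{lem:vel}
Assume \textup{(H1)}. If $H$ is stable, then
$\re[\Delta'(jy)/\Delta(jy)]\ge1/2$ for every real $y$.
\end{lemma}

\begin{proof}
At a zero of $q$ we have $\Delta=\sigma e^\sigma p\ne0$. So $\Delta$, like $H$,
has no zero in $\Pi$, and
\[
f(\sigma)=e^\sigma\Delta(-\sigma)/\Delta(\sigma)
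\]
is holomorphic there. The coefficients are real, so $|f(jy)|=1$. Moreover $f$
is bounded in $\Pi$: for large $\sigma$ we have
$\Delta(-\sigma)=O(|\sigma|^{n+1})$ because $m+2\le n+1$, and
$e^\sigma/\Delta(\sigma)=O(|\sigma|^{-n-1})$ by (\ref{eq:asym}).

For $\delta>0$ the function $f(\sigma)/(1+\delta\sigma)$ tends to zero at
infinity, so by the maximum principle its modulus is at most $1$ in $\Pi$.
Letting $\delta\to0$ gives $|f|\le1$. Hence
\[
0\ge\frac{\partial}{\partial x}\log|f(x+jy)|\Big|_{x=0}
=1-2\re\frac{\Delta'(jy)}{\Delta(jy)}. \qedhere
\]
\end{proof}

For a plant without zeros, stability thus forces $\theta'\ge1/2$, and (a)
follows from (\ref{eq:vel}). Condition (b) is obtained below for all $m$ at
once.

\section{Plants with zeros}

Now let $m\ge0$ be arbitrary.

\begin{theorem}\label{thm:main}
Let $H$ be given by \textup{(\ref{eq:H})} and assume
\textup{(H1)--(H3)}.
\begin{enumerate}
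\item[(i)] For all large $r$,
\begin{equation}\label{eq:count}
S_r=4r+d+2m_p-2N_z .
\end{equation}
Hence $H$ is stable if and only if $S_r=4r+d+2m_p$ for all large $r$.
\item[(ii)] If \textup{(a)} holds, then $H$ is stable if and only if
\textup{(b)} holds. In particular, \textup{(a)} and \textup{(b)} together
imply stability.
\item[(iii)] Suppose in addition that
\begin{equation}\label{eq:small}
\re\frac{q'(jy)}{q(jy)}<\frac12\qquad\text{for every real }y .
\end{equation}
Then $H$ is stable if and only if \textup{(a)} and \textup{(b)} hold, and in
that case $\theta'(y)>0$ for every real $y$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\alpha_1,\dots,\alpha_{N_z}$ be the zeros and
$\beta_1,\dots,\beta_{m_p}$ the poles of $H$ in $\Pi$. Their real parts are
positive by (H2). Define $W$ by
\begin{equation}\label{eq:factor}
H(\sigma)=\kappa\,(e^\sigma+\rho)\,(\sigma+1)^{d+m_p-N_z}\,
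\frac{\prod_k(\sigma-\alpha_k)}{\prod_l(\sigma-\beta_l)}\,W(\sigma).
\end{equation}
We add the changes of argument of these factors as $\sigma=jy$ runs from
$ja_r$ to $jb_r$, with $r\to\infty$.
\begin{itemize}
\item The factor $e^{jy}+\rho=e^{jy}(1+\rho e^{-jy})$ contributes exactly
$4\pi r$, since $1+\rho e^{-jy}$ is $2\pi$-periodic and has positive real
part.
\item A factor $\sigma-\gamma$ moves up a vertical line. It contributes
$\pi+o(1)$ if $\re\gamma<0$, and $-\pi+o(1)$ if $\re\gamma>0$.
\item The factor $W$ contributes $o(1)$. Indeed, it has no zero or pole in the
convex set $\Pi$, so it has a continuous argument there. By (\ref{eq:asym}),
$W\to1$ at infinity. On the connected set obtained by removing a large disc
from $\Pi$, that argument therefore differs by a constant from the principal
argument, which tends to zero.
\end{itemize}
Consequently
\[
\frac{\theta(b_r)-\theta(a_r)}{\pi}=4r+(d+m_p-N_z)-N_z+m_p+o(1).
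\]
By (\ref{eq:asym}), (\ref{eq:G}) and (H3), the quantity
$|\sin\theta(a_r)|=|G(a_r)|/|H(ja_r)|$ has a positive limit. So
$\theta(a_r)/\pi$ stays away from the integers, and for large $r$ the term
$o(1)$ neither makes $b_r$ a root nor affects (\ref{eq:floor}). This proves
(\ref{eq:count}).

(ii) Under (a), every root is simple and has index $+1$ by (\ref{eq:vel}). Thus
$S_r=N_r$, and (i) applies.

(iii) If $H$ is stable, then Lemma~\ref{lem:vel} and (\ref{eq:small}) give
\[
\theta'(y)=\re\frac{\Delta'(jy)}{\Delta(jy)}-\re\frac{q'(jy)}{q(jy)}>0 .
\]
So (a) holds by (\ref{eq:vel}). Both (b) and the converse follow from (ii).
\end{proof}

A zero $\beta$ of $q$ contributes $-\re\beta/|jy-\beta|^2$ to the left side of
(\ref{eq:small}). The restriction therefore holds whenever the plant has no zero
in the left half-plane. For real time constants the contributions are
$z_i/(1+z_i^2y^2)$, so it is enough that the positive $Z_i$ have sum less than
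$L/2$. The next example shows that the restriction cannot simply be dropped.

\begin{example}\label{ex}
Take a stable minimum-phase plant under integral control:
\[
p(\sigma)=(1+\sigma)^3,\qquad q(\sigma)=(1+20\sigma)^2,\qquad
h=h_d=0,\qquad h_i>0 .
\]
Here $d=2$ and $\rho=m_p=0$, so (H1) holds, and $\epsilon=\pi/2$ satisfies
(H3).

The function $g(\sigma)=e^{-\sigma}q(\sigma)/p(\sigma)$ is holomorphic, bounded
and nonzero in $\Pi$, and $g(0)=1$. Hence $|g(\sigma)-1|\le M|\sigma|$ in $\Pi$
for some $M>0$. Fix $h_i\le1/M$. Throughout $\Pi$,
\[
|gH|=|\sigma+h_i+h_i(g-1)|\ge|\sigma+h_i|-|\sigma|>0 .
\]
Thus $H$ is stable and (H2) holds.

On the other hand, for $y>0$,
\[
H(jy)=h_i+\frac{y\,e^{j\psi(y)}}{|g(jy)|},\qquad
\psi(y)=\frac\pi2+y+3\arctan y-2\arctan 20y .
\]
We have $\psi(0)>0$, while $\arctan2>\pi/3$ gives $\psi(0.1)<0.4-\pi/6<0$. So
the analytic function $\psi$ passes from positive to negative values at some
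$y_0\in(0,0.1)$. There $G$ does the same and $F(y_0)>0$. Hence $y_0$ is a root
of index $-1$, and (a) fails. Also $N_r>S_r=4r+2$ for large $r$ by
(\ref{eq:count}), so (b) fails. The failure of (b) refutes the ``only if'' part
of \cite[Theorem~4.1]{Mar} whichever sign is used in (a).
\end{example}

\section{Conclusions}

Under (H1)--(H3), every controller that passes the tests (a) and (b) makes $H$
stable, and the factorization (\ref{eq:factor}) is enough to prove it. Under
(\ref{eq:small}), the maximum principle shows that these tests miss no
stabilizing controller. For other plants they may miss some, because the phase
lead of left half-plane zeros can turn $H(jy)$ backward across the real axis.
An exact test is then obtained by dropping (a) and replacing $N_r$ in (b) by the
signed count $S_r$.

\end{document}
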